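\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage[margin=25mm,bottom=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ybar}{\overline{\mathbf{Y}}{}^N}
\newcommand{\Zbar}{\overline{\mathbf{Z}}{}^N}
\newcommand{\grad}{\nabla_\theta}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\convd}{\xrightarrow{d}}

\begin{document}

\title[Parameter Estimation for Diffusive SMEs: A Short Proof]{A Short Proof of the Limit Theorems for Parameter Estimation in Diffusive Stochastic Master Equations}
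\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobayashi and Nakajima estimate the parameters of a diffusive stochastic master equation from many independent measurement records by maximizing a contrast built on the averaged state. For both continuous and discrete observation, they show that the estimator is strongly consistent and asymptotically normal, and that its sandwich covariance estimator is strongly consistent. We give a short proof of all these results which treats the two observation schemes at once. Integration by parts in time bounds the random errors by a single norm of the centered records, and a fourth-moment computation controls that norm. The classical law of large numbers and central limit theorem do the rest. The proof also needs less smoothness. Continuity of the coefficients suffices for consistency, and one continuous derivative, instead of three, suffices for asymptotic normality.
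\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a compact set $\Theta\subset\R^p$. The model studied in this paper is the diffusive stochastic master equation
\begin{equation}\label{eq:sme}
    d\rho_t^\theta
    =\mathcal L^\theta(\rho_t^\theta)\,dt
    +\sum_{k=1}^r\mathcal H_k^\beta(\rho_t^\theta)\,dW_t^{(k)},
    \qquad 0\le t\le T,\quad \theta=(\alpha,\beta)\in\Theta,
\end{equation}
for a density matrix $\rho_t^\theta\in M_d(\mathbb C)$ with known initial value $\rho_0$. It is driven by a standard Wiener process $\W=(W^{(1)},\dots,W^{(r)})^\top$. In terms of a self-adjoint Hamiltonian $H^\alpha$ and measurement operators $L_1^\beta,\dots,L_r^\beta$ in $M_d(\mathbb C)$, its coefficients are
\begin{align*}
    \mathcal L^\theta(\rho)
    &:=-\mathrm i(H^\alpha\rho-\rho H^\alpha)
    +\sum_{k=1}^r\Bigl(L_k^\beta\rho(L_k^\beta)^*
    -\tfrac12(L_k^\beta)^*L_k^\beta\rho
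    -\tfrac12\rho(L_k^\beta)^*L_k^\beta\Bigr),\\
    \mathcal H_k^\beta(\rho)
    &:=L_k^\beta\rho+\rho(L_k^\beta)^*-b_k^\beta(\rho)\rho,
    \qquad
    b_k^\beta(\rho):=\Tr\bigl(L_k^\beta\rho+\rho(L_k^\beta)^*\bigr).
\end{align*}
The experimenter sees only the measurement record
\begin{equation}\label{eq:record}
    \Y_t=\int_0^t b^\beta(\rho_s^\theta)\,ds+\W_t,
    \qquad b^\beta:=(b_1^\beta,\dots,b_r^\beta)^\top,
\end{equation}
and wishes to recover the true parameter $\theta_0=(\alpha_0,\beta_0)$ from $N$ independent copies of it.

The pair \eqref{eq:sme}--\eqref{eq:record} is the basic diffusive model of quantum filtering \cite{BG,BHJ}. Work on its identification goes back to Mabuchi \cite{Mabuchi}. For likelihood and Bayesian methods see, \emph{e.g.}, \cite{GW,GM} and the survey \cite{NG}. Such methods run a filter along every record. Guilmin, Rouchon and Tilloy \cite{GRT} avoid this cost by fitting the mean and the higher correlation functions of the signal over repeated experiments.

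The closest work to ours is that of Kobayashi and Nakajima \cite{KN}, to whom the estimators and the limit formulas below are due. They replace the conditional state in the likelihood by its expectation. They then prove strong consistency, asymptotic normality, and strong consistency of a covariance estimator, assuming respectively one, three, and two continuous derivatives in $\theta$. Their proof controls stochastic integrals uniformly in $\theta$ through the Burkholder--Davis--Gundy inequality, the Sobolev--Morrey embedding, and the strong law in Banach spaces. It goes on to establish uniform convergence of the Hessian. A second series of lemmas carries the conclusions over to discrete data.

Our purpose is to prove all six theorems of \cite[Section~3]{KN} without these steps. We use regularity in time in place of regularity in the parameter. The integrands are deterministic and continuously differentiable in $t$, so an integration by parts bounds their integrals, and also their discretization errors, by one norm of the path (Lemma~\ref{lem:pathwise}). This norm involves neither the parameter nor a particular mesh, so uniformity in both is automatic. Its fourth moment is estimated directly (Lemma~\ref{lem:moment}). For asymptotic normality we linearize only the residual in the first-order condition, and no Hessian appears. As a by-product, consistency holds for continuous coefficients, and the other results need just one continuous derivative near $\theta_0$.

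The individual devices are classical. Defining a Wiener integral by parts is due to Paley, Wiener and Zygmund \cite{PWZ}, and the same step underlies Clark's robust filter \cite{Clark}. Pathwise integrals are used for drift estimation in, \emph{e.g.}, \cite{DFM,Marie}. The passage from fourth moments to almost sure convergence is Cantelli's proof of the strong law, and our norm is an integrated substitute for the H\"older norm in Kolmogorov's continuity criterion. The consistency argument is the usual one for nonlinear least squares \cite{Jennrich}. Linearizing the residual is standard for minimum distance estimators \cite[Section~3]{NM}. Our contribution is to reduce the theorems of \cite{KN} to these devices.

Section~\ref{sec:prelim} fixes the notation and the hypotheses, and Section~\ref{sec:main} states the theorems, numbered as in \cite{KN}. Section~\ref{sec:proof} proves the two estimates and then deduces consistency, asymptotic normality, and consistency of the covariance estimator. Appendix~\ref{app} verifies the regularity of the mean signal.

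\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\paragraph{(N1)}
The symbol $|\cdot|$ stands for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. For a function $f$ on $[0,T]$, $\|f\|_2$ is its $L^2$ norm and $\|f\|_{C^1}:=\sup|f|+\sup|f'|$. The constant implied by $\lesssim$ is deterministic and depends only on the model.

\paragraph{(N2)}
We take the well-posedness of the model from \cite{BG,Pellegrini}.

\begin{theorem}\label{thm:existence}
For each $\theta\in\Theta$ and each density matrix $\rho_0$, equation \eqref{eq:sme} has a unique strong solution starting at $\rho_0$, and this solution stays in the set of density matrices.
\end{theorem}

Let $\W^{(1)},\W^{(2)},\dots$ be independent copies of $\W$. Denote by $\rho^{(i)}$ and $\Y^{(i)}$ the state and the record driven by $\W^{(i)}$ when $\theta=\theta_0$. These pairs are independent and identically distributed (i.i.d.). The averaged record, the averaged state and the mean signal are
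\[
    \Ybar:=\frac1N\sum_{i=1}^N\Y^{(i)},
    \qquad
    \bar\rho_t^\theta:=\E[\rho_t^\theta],
    \qquad
    h(t,\theta):=b^\beta(\bar\rho_t^\theta)=\E[b^\beta(\rho_t^\theta)].
\]
We abbreviate $h(\cdot,\theta)$ to $h(\theta)$, and regard $\grad h(t,\theta)$ as a $p\times r$ matrix.

\paragraph{(N3)}
For an integer $n\ge1$, let $\Delta_n:=T/n$ and $t_j:=j\Delta_n$. Given a function $f$ on $[0,T]$, set
\[
    f_n(t):=f(t_{j-1}),\qquad \tau_n(t):=t_j
    \qquad\text{for } t\in(t_{j-1},t_j],
\]
with $f_n(0):=f(0)$ and $\tau_n(0):=0$. This defines in particular $h_n(t,\theta)$ and $\grad h_n(t,\theta)$. We also admit $n=\infty$, for which $\Delta_\infty:=0$ and $f_\infty:=f$.

\paragraph{(N4)}
A \emph{path} is a continuous map $z:[0,T]\to\R^r$ with $z_0=0$. For $f\in C^1([0,T];\R^{q\times r})$ and finite $n$, put
\begin{equation}\label{eq:parts}
    \int_0^T f\,dz:=f(T)z_T-\int_0^T f'(t)z_t\,dt,
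    \qquad
    \int_0^T f_n\,dz:=\sum_{j=1}^n f(t_{j-1})(z_{t_j}-z_{t_{j-1}}).
\end{equation}
For $\R^r$-valued $f$ we write $f\cdot dz$ for $f^\top dz$. By the product rule, these are the usual integrals when $z$ is continuously differentiable, and versions of the It\^o integrals when $z$ is a continuous semimartingale. We always work with these versions.

\subsection{Assumptions}

\begin{assumption}\label{ass:space}
The true value $\theta_0$ is an interior point of the compact set $\Theta\subset\R^p$.
\end{assumption}

\begin{assumption}\label{ass:ident}
The functions $h(\theta)$ and $h(\theta_0)$ coincide on $[0,T]$ only when $\theta=\theta_0$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The map $c(\theta):=(H^\alpha,L_1^\beta,\dots,L_r^\beta)$ is
\begin{itemize}
\item[(i)] continuous on $\Theta$;
\item[(ii)] continuous on $\Theta$, and continuously differentiable on a neighbourhood of some closed ball $U\subset\operatorname{int}\Theta$ of positive radius centered at $\theta_0$.
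\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:info}
$I(\theta_0):=\int_0^T\grad h(t,\theta_0)\grad h(t,\theta_0)^\top dt$ is a positive definite matrix.
\end{assumption}

\begin{remark}
Assumptions~\ref{ass:ident} and~\ref{ass:info} are those of \cite{KN}. Assumption~\ref{ass:space} drops the convexity required there, and both forms of Assumption~\ref{ass:smooth} follow from the weakest smoothness hypothesis in the theorems of \cite{KN}. Each theorem in Section~\ref{sec:main} therefore contains the theorem of \cite{KN} with the same number.
\end{remark}

Lemma~\ref{lem:regularity} shows that $h$ and $\partial_th$ are continuous on $[0,T]\times\Theta$ under Assumption~\ref{ass:smooth}(i), and that $\grad h$ and $\partial_t\grad h=\grad\partial_th$ are continuous on $[0,T]\times U$ under Assumption~\ref{ass:smooth}(ii). These functions are then bounded and uniformly continuous, which we use without further comment.

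\section{Main results}\label{sec:main}

\subsection{Continuously observed case}

The contrast of Kobayashi and Nakajima is
\[
    \Phi_N(\theta):=\int_0^T h(t,\theta)\cdot d\Ybar_t-\frac12\int_0^T|h(t,\theta)|^2\,dt.
\]
By \eqref{eq:parts} it is continuous in $\theta$, so it is indistinguishable from any other continuous version. Let $\hat\theta_N$ be any measurable maximizer of $\Phi_N$ over $\Theta$. One exists, since every random continuous function on a compact subset of $\R^p$ has a measurable maximizer \cite[Lemma~2]{Jennrich}.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{ass:space}, \ref{ass:ident} and \ref{ass:smooth}(i), $\hat\theta_N\convas\theta_0$ as $N\to\infty$.
\end{theorem}

To describe the limit law, we introduce the score of the $i$-th record,
\[
    \eta_i(\theta):=\int_0^T\grad h(t,\theta)\bigl\{d\Y_t^{(i)}-h(t,\theta)\,dt\bigr\},
\]
and the matrices $\Sigma:=\E[\eta_1(\theta_0)\eta_1(\theta_0)^\top]$ and $V:=I(\theta_0)^{-1}\Sigma I(\theta_0)^{-1}$.

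\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{ass:space}, \ref{ass:ident}, \ref{ass:smooth}(ii) and \ref{ass:info},
\[
    \sqrt N(\hat\theta_N-\theta_0)\convd\mathcal N(0,V)
    \qquad\text{as } N\to\infty.
\]
\end{theorem}

With $\hat\eta_i:=\eta_i(\hat\theta_N)$ and $\bar\eta_N:=N^{-1}\sum_{i=1}^N\hat\eta_i$, the empirical counterparts of $\Sigma$ and $I(\theta_0)$ are
\[
    \hat\Sigma_N:=\frac1N\sum_{i=1}^N(\hat\eta_i-\bar\eta_N)(\hat\eta_i-\bar\eta_N)^\top,
    \qquad
    \hat I_N:=\int_0^T\grad h(t,\hat\theta_N)\grad h(t,\hat\theta_N)^\top dt,
\]
and that of $V$ is $\hat V_N:=\hat I_N^{-1}\hat\Sigma_N\hat I_N^{-1}$. The proof shows that, almost surely, these gradients and inverses exist for all large $N$.

\begin{theorem}\label{thm:cov}
Under Assumptions~\ref{ass:space}, \ref{ass:ident}, \ref{ass:smooth}(ii) and \ref{ass:info}, $\hat\Sigma_N\convas\Sigma$ and $\hat V_N\convas V$ as $N\to\infty$.
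\end{theorem}

\subsection{Discretely observed case}

When the records are known only at $t_0,\dots,t_n$, the step function $h_n$ takes the place of $h$. The estimator $\hat\theta_{N,n}$ is any measurable maximizer over $\Theta$ of
\[
    \Phi_{N,n}(\theta):=\int_0^T h_n(t,\theta)\cdot d\Ybar_t-\frac12\int_0^T|h_n(t,\theta)|^2\,dt.
\]
Almost sure convergence as $N,n\to\infty$ means that, outside a single null set, the limit exists as $\min(N,n)\to\infty$. No relation between $N$ and $n$ is imposed.

\begin{theorem}\label{thm:dcons}
Under Assumptions~\ref{ass:space}, \ref{ass:ident} and \ref{ass:smooth}(i), $\hat\theta_{N,n}\convas\theta_0$ as $N,n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:dclt}
Under Assumptions~\ref{ass:space}, \ref{ass:ident}, \ref{ass:smooth}(ii) and \ref{ass:info},
\[
    \sqrt N(\hat\theta_{N,n}-\theta_0)\convd\mathcal N(0,V)
    \qquad\text{as } N,n\to\infty \text{ with } \sqrt N\Delta_n\to0.
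\]
\end{theorem}

The discrete scores are
\[
    \eta_{i,n}(\theta):=\int_0^T\grad h_n(t,\theta)\bigl\{d\Y_t^{(i)}-h_n(t,\theta)\,dt\bigr\}.
\]
Writing $\hat\eta_{i,n}:=\eta_{i,n}(\hat\theta_{N,n})$ and $\bar\eta_{N,n}:=N^{-1}\sum_{i=1}^N\hat\eta_{i,n}$, we set
\begin{gather*}
    \hat\Sigma_{N,n}:=\frac1N\sum_{i=1}^N(\hat\eta_{i,n}-\bar\eta_{N,n})(\hat\eta_{i,n}-\bar\eta_{N,n})^\top,\\
    \hat I_{N,n}:=\int_0^T\grad h_n(t,\hat\theta_{N,n})\grad h_n(t,\hat\theta_{N,n})^\top dt,
    \qquad
    \hat V_{N,n}:=\hat I_{N,n}^{-1}\hat\Sigma_{N,n}\hat I_{N,n}^{-1}.
\end{gather*}

\begin{theorem}\label{thm:dcov}
Under Assumptions~\ref{ass:space}, \ref{ass:ident}, \ref{ass:smooth}(ii) and \ref{ass:info}, $\hat\Sigma_{N,n}\convas\Sigma$ and $\hat V_{N,n}\convas V$ as $N,n\to\infty$.
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

By (N3), continuous observation is the case $n=\infty$ of discrete observation. We therefore allow $1\le n\le\infty$, take limits as $\min(N,n)\to\infty$, and write $\hat\theta:=\hat\theta_{N,n}$.

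\subsection{Two estimates}

For a path $z$, define
\[
    \|z\|_*:=|z_T|+\int_0^T|z_t|\,dt
    +\sup_{1\le m<\infty}\Delta_m^{-1/5}\int_0^T|z_{\tau_m(t)}-z_t|\,dt.
\]
Any exponent in $(0,1/4)$ would serve in place of $1/5$.

\begin{lemma}\label{lem:pathwise}
If $\|z\|_*<\infty$, $f\in C^1([0,T];\R^{q\times r})$ and $1\le n\le\infty$, then
\[
    \left|\int_0^Tf_n\,dz-\int_0^Tf\,dz\right|\le\Delta_n^{1/5}\|f\|_{C^1}\|z\|_*,
    \qquad
    \left|\int_0^Tf_n\,dz\right|\lesssim\|f\|_{C^1}\|z\|_*.
\]
\end{lemma}

\begin{proof}
For $n=\infty$ both bounds are immediate from \eqref{eq:parts}. For finite $n$, summation by parts gives
\[
    \int_0^Tf_n\,dz
    =f(T)z_T-\sum_{j=1}^n\{f(t_j)-f(t_{j-1})\}z_{t_j}
    =f(T)z_T-\int_0^Tf'(t)z_{\tau_n(t)}\,dt.
\]
Subtracting the first formula in \eqref{eq:parts} yields the first bound. The second follows from the first and the case $n=\infty$, because $\Delta_n\le T$.
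\end{proof}

We shall apply this to the centered records
\[
    \Z_t^{(i)}:=\Y_t^{(i)}-\int_0^th(s,\theta_0)\,ds,
    \qquad
    \Zbar:=\frac1N\sum_{i=1}^N\Z^{(i)}.
\]
The paths $\Z^{(i)}$ are i.i.d., and $\E[\Z_t^{(i)}]=0$ by the definition of $h$.

\begin{lemma}\label{lem:moment}
We have $\E\|\Zbar\|_*^4\lesssim N^{-2}$. In particular,
\[
    \E\|\Z^{(1)}\|_*^4<\infty,
    \qquad
    \sqrt N\,\|\Zbar\|_*=O_P(1),
    \qquad
    \|\Zbar\|_*\convas0.
\]
\end{lemma}

\begin{proof}
Fix $s,t\in[0,T]$ and put $X_i:=\Z_t^{(i)}-\Z_s^{(i)}$. Since density matrices form a bounded set, $\Z^{(i)}$ is a Wiener process plus the time integral of a uniformly bounded process. Hence $\E|X_1|^4\lesssim|t-s|^2$. In the expansion
\[
    \E\Bigl|\sum_{i=1}^NX_i\Bigr|^4=\sum_{i,j,k,l}\E[(X_i\cdot X_j)(X_k\cdot X_l)],
\]
a term vanishes if some index occurs exactly once. At most $3N^2$ terms remain, and each is at most $\E|X_1|^4$ by H\"older's inequality. Thus
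\[
    \E|\Zbar_t-\Zbar_s|^4\lesssim N^{-2}|t-s|^2.
\]
Now apply H\"older's inequality to the time integrals in $\|\cdot\|_*$, and bound the fourth power of the supremum by the sum of the fourth powers. As $\Zbar_0=0$, we obtain
\begin{align*}
    \E\|\Zbar\|_*^4
    &\lesssim\E|\Zbar_T|^4+\int_0^T\E|\Zbar_t|^4\,dt
    +\sum_{m=1}^\infty\Delta_m^{-4/5}\int_0^T\E|\Zbar_{\tau_m(t)}-\Zbar_t|^4\,dt\\
    &\lesssim N^{-2}\Bigl(1+\sum_{m=1}^\infty m^{-6/5}\Bigr)\lesssim N^{-2}.
\end{align*}
The first consequence is the case $N=1$, and the second is Markov's inequality. The third holds because $\sum_N\|\Zbar\|_*^4$ has finite mean, and so is finite almost surely.
\end{proof}

\subsection{Proof of Theorems \ref{thm:cons} and \ref{thm:dcons}}

Substitute $d\Ybar_t=d\Zbar_t+h(t,\theta_0)\,dt$ in the contrast and complete the square:
\[
    \Phi_{N,n}(\theta)
    =\int_0^Th_n(t,\theta)\cdot d\Zbar_t
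    -\frac12\|h_n(\theta)-h(\theta_0)\|_2^2+\frac12\|h(\theta_0)\|_2^2.
\]
Since $\|h(\theta)\|_{C^1}$ is bounded on $\Theta$, we have $\|h_n(\theta)-h(\theta)\|_2\lesssim\Delta_n$, and by Lemma~\ref{lem:pathwise} the integral above has modulus $\lesssim\|\Zbar\|_*$. The inequality $\Phi_{N,n}(\hat\theta)\ge\Phi_{N,n}(\theta_0)$ therefore gives
\[
    \|h(\hat\theta)-h(\theta_0)\|_2^2
    \lesssim\|h_n(\hat\theta)-h(\theta_0)\|_2^2+\Delta_n^2
    \lesssim\|\Zbar\|_*+\Delta_n^2.
\]
The right-hand side tends to zero almost surely by Lemma~\ref{lem:moment}. The function $\theta\mapsto\|h(\theta)-h(\theta_0)\|_2$ is continuous on the compact set $\Theta$, and it vanishes only at $\theta_0$ by Assumption~\ref{ass:ident} and continuity in $t$. It is thus bounded away from zero outside each neighbourhood of $\theta_0$, and $\hat\theta\convas\theta_0$ follows.
\qed

\subsection{Proof of Theorems \ref{thm:clt} and \ref{thm:dclt}}\label{subsec:clt}

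By consistency, almost surely $\hat\theta\in\operatorname{int}U$ for all large $N$ and $n$, so we may argue on the event $\{\hat\theta\in\operatorname{int}U\}$. Consider the linear maps
\[
    G(z):=\int_0^T\grad h(t,\theta_0)\,dz_t,
    \qquad
    \hat G(z):=\int_0^T\grad h_n(t,\hat\theta)\,dz_t.
\]
By Lemma~\ref{lem:pathwise}, every path with $\|z\|_*<\infty$ satisfies
\begin{equation}\label{eq:G}
    |G(z)|+|\hat G(z)|\lesssim\|z\|_*,
    \qquad
    |\hat G(z)-G(z)|\lesssim\varepsilon_{N,n}\|z\|_*,
\end{equation}
where
\[
    \varepsilon_{N,n}:=\Delta_n^{1/5}+\|\grad h(\hat\theta)-\grad h(\theta_0)\|_{C^1}\convas0.
\]
The vectors $\xi_i:=\eta_i(\theta_0)=G(\Z^{(i)})$ are i.i.d. They are square integrable by \eqref{eq:G} and Lemma~\ref{lem:moment}, and centered by \eqref{eq:parts} and Fubini's theorem. Their covariance is therefore $\Sigma$.

The definition of the score reads
\begin{equation}\label{eq:score}
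    \hat\eta_{i,n}=\hat G(\Z^{(i)})
    -\int_0^T\grad h_n(t,\hat\theta)\{h_n(t,\hat\theta)-h(t,\theta_0)\}\,dt.
\end{equation}
Only Lebesgue integrals and finite sums occur in \eqref{eq:parts}, so ordinary differentiation under the integral sign gives $\grad\Phi_{N,n}(\hat\theta)=\bar\eta_{N,n}$. This gradient vanishes, since $\hat\theta$ is an interior maximizer. Average \eqref{eq:score} over $i$, and write $h_n(t,\hat\theta)-h_n(t,\theta_0)$ as the integral of its derivative along the segment from $\theta_0$ to $\hat\theta$. The result is
\begin{equation}\label{eq:linear}
    J_{N,n}(\hat\theta-\theta_0)=\hat G(\Zbar)+R_{N,n},
\end{equation}
where
\begin{align*}
    J_{N,n}&:=\int_0^T\!\!\int_0^1\grad h_n(t,\hat\theta)\,
    \grad h_n\bigl(t,\theta_0+s(\hat\theta-\theta_0)\bigr)^\top ds\,dt,\\
    R_{N,n}&:=\int_0^T\grad h_n(t,\hat\theta)\{h(t,\theta_0)-h_n(t,\theta_0)\}\,dt.
\end{align*}
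Almost surely, both gradients in $J_{N,n}$ converge to $\grad h(t,\theta_0)$ uniformly in $(s,t)$. Hence $J_{N,n}\convas I(\theta_0)$. Moreover $|R_{N,n}|\lesssim\Delta_n$, so \eqref{eq:G} and \eqref{eq:linear} yield
\[
    \Bigl|J_{N,n}\sqrt N(\hat\theta-\theta_0)-\frac1{\sqrt N}\sum_{i=1}^N\xi_i\Bigr|
    \lesssim\varepsilon_{N,n}\sqrt N\,\|\Zbar\|_*+\sqrt N\Delta_n.
\]
The right-hand side tends to zero in probability, by Lemma~\ref{lem:moment} and the condition $\sqrt N\Delta_n\to0$, which is automatic for $n=\infty$. The central limit theorem gives $N^{-1/2}\sum_{i=1}^N\xi_i\convd\mathcal N(0,\Sigma)$. As $I(\theta_0)$ is invertible, Slutsky's theorem shows that $\sqrt N(\hat\theta-\theta_0)\convd\mathcal N(0,V)$.
\qed

\begin{remark}
The mesh condition enters only through $R_{N,n}$. For finite $n\to\infty$, uniformly in $j$,
\[
    \int_{t_{j-1}}^{t_j}\{h(t,\theta_0)-h(t_{j-1},\theta_0)\}\,dt
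    =\tfrac12\Delta_n^2\,\partial_th(t_{j-1},\theta_0)+o(\Delta_n^2).
\]
Hence $R_{N,n}/\Delta_n\convas\mu:=\frac12\int_0^T\grad h(t,\theta_0)\,\partial_th(t,\theta_0)\,dt$. If $\sqrt N\Delta_n\to a\in[0,\infty)$, then \eqref{eq:linear} gives the limit law $\mathcal N(aI(\theta_0)^{-1}\mu,V)$. A shift of the mean on coarse meshes is also reported in the simulations of \cite[Section~5]{KN}.
\end{remark}

\subsection{Proof of Theorems \ref{thm:cov} and \ref{thm:dcov}}

We keep the notation of Section~\ref{subsec:clt}, noting that \eqref{eq:G} and \eqref{eq:score} did not use the mesh condition. The last term of \eqref{eq:score} is the same for every $i$, so
\[
    u_i:=\hat\eta_{i,n}-\bar\eta_{N,n}=\hat G(\Z^{(i)})-\hat G(\Zbar).
\]
Put $K_i:=1+\|\Z^{(i)}\|_*$ and $\delta_{N,n}:=\varepsilon_{N,n}+\|\Zbar\|_*$, so that $\delta_{N,n}\convas0$. By \eqref{eq:G}, we have $|\xi_i|\lesssim K_i$ and $|u_i-\xi_i|\lesssim\delta_{N,n}K_i$. Since $|uu^\top-\xi\xi^\top|\le2|\xi||u-\xi|+|u-\xi|^2$ for any vectors $u$ and $\xi$,
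\[
    \Bigl|\hat\Sigma_{N,n}-\frac1N\sum_{i=1}^N\xi_i\xi_i^\top\Bigr|
    \lesssim(\delta_{N,n}+\delta_{N,n}^2)\,\frac1N\sum_{i=1}^NK_i^2.
\]
The two averages do not involve $n$. By the strong law of large numbers they converge almost surely, to $\Sigma$ and to $\E[K_1^2]<\infty$ respectively. Hence $\hat\Sigma_{N,n}\convas\Sigma$.

Finally, $\grad h_n(t,\hat\theta)\to\grad h(t,\theta_0)$ uniformly in $t$ almost surely, so $\hat I_{N,n}\convas I(\theta_0)$. By Assumption~\ref{ass:info}, almost surely $\hat I_{N,n}$ is invertible for all large $N$ and $n$, and $\hat V_{N,n}\convas V$.
\qed

\appendix
\section{An auxiliary lemma}\label{app}

\begin{lemma}\label{lem:regularity}
Under Assumption~\ref{ass:smooth}(i), $h$ and $\partial_th$ are continuous on $[0,T]\times\Theta$. Under Assumption~\ref{ass:smooth}(ii), the derivatives $\grad h$ and $\partial_t\grad h=\grad\partial_th$ also exist and are continuous on $[0,T]\times U$.
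\end{lemma}

\begin{proof}
By Theorem~\ref{thm:existence}, the stochastic integrals in \eqref{eq:sme} have bounded integrands, and hence mean zero. Since $\mathcal L^\theta$ is linear, $\bar\rho_t^\theta=\rho_0+\int_0^t\mathcal L^\theta(\bar\rho_s^\theta)\,ds$. Therefore
\[
    h(t,\theta)=b^\beta\bigl(e^{t\mathcal L^\theta}\rho_0\bigr).
\]
The matrices of the linear maps $\mathcal L^\theta$ and $b^\beta$ are polynomial in the real and imaginary parts of the entries of $c(\theta)$, and the matrix exponential is smooth. Thus $h(t,\theta)=F(t,c(\theta))$ for a $C^\infty$ function $F$ on a finite-dimensional real vector space. Both assertions follow by composition and the chain rule.
\end{proof}

\end{document}
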